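# Private Attributes Set the Message Cost of Local Model Reconstruction in Full-Batch Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based attribute inference attacks on federated learning first reconstruct the optimal local model of a client. For least squares regression in dimension $d$ with full-batch updates, the known attack uses $d+1$ messages and has been described as order-optimal. However, its reconstruction step ignores the public attributes that the adversary holds. We determine the number of messages when the adversary knows the training algorithm, the labels, and all but $k$ attributes. For every dimension and every number of local steps, an active adversary recovers the local model of any full-rank dataset from $k+1$ messages by solving a convex program. For real-valued private attributes, $k$ messages do not suffice in the worst case, even with adaptivity and randomization. The information-theoretic threshold for an eavesdropper is also exactly $k+1$, for almost all real-valued attributes and global models. We also give two efficient passive attacks that cover binary attributes. One uses two generic messages when $k=1$, under a rank condition that allows up to $d/2$ local steps. The other approximates the local model of any full-rank dataset from $k$ times a logarithmic number of messages, provided the global models carry a little Gaussian noise.

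## 1 Introduction

In federated learning (FL), clients train a shared model by exchanging parameters with a server (McMahan et al. 2017). These messages can expose the clients' data. In an attribute inference attack (AIA), an adversary who knows part of each record uses the messages to infer the rest.

Diana et al. (2024) proposed a two-step AIA for regression: reconstruct the client's optimal local model, then infer the sensitive attribute from that model. For full-batch least squares in dimension $d$, they complete the first step with $d+1$ messages, and they exhibit a training run that requires $\Omega(d)$. This suggests that a client who joins far fewer than $d$ rounds is safe from exact reconstruction.

Their adversary knows the labels and every attribute but one, yet uses this knowledge only in the second step. We ask how much it can save in the first. With one local step, the public data can simply be subtracted from the update. With $K$ local steps, the update involves the $K$-th power of a matrix, and the private attributes can affect every entry of that power.

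We show that local steps do not change the answer. With $k$ real-valued private attributes, exact reconstruction costs $k+1$ messages. Our contributions, all for full-batch updates and a full-rank design, are the following.

- For one sensitive attribute, binary or not, we give a passive attack that uses two generic messages and only linear algebra. It needs a rank condition, which holds for almost all public attributes when $K\le d/2$ (Sec. 3).
- For all $k$ and $K$, we give an efficient passive attack that works on every dataset when the global models are slightly noisy. We also show that, for almost all real-valued attributes and global models, $k+1$ eavesdropped messages determine the local model and $k$ do not (Sec. 4.1).
- We give an active attack that uses $k+1$ messages on every dataset and tolerates small errors in the replies (Sec. 4.2).
- We prove a matching worst-case lower bound for real-valued attributes, against adaptive randomized adversaries (Sec. 4.3).

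| Adversary | Messages | Datasets | Computation |
|---|---|---|---|
| Passive (Diana et al. 2024) | $d+1$ | all | linear algebra |
| Passive, $k=1$ (Prop. 1) | $2$ | rank condition | linear algebra |
| Passive (Thm. 1) | $k(K+1)+1$ for exact recovery, $\tilde O(k)$ for approximate | all | linear algebra |
| Passive (Thm. 2) | exactly $k+1$ | almost all real-valued | unrestricted |
| Active (Thm. 3) | $k+1$ | all | convex program |
| Any (Thm. 4) | at least $k+1$ | worst-case real-valued | unrestricted |

*Table 1: Messages needed to reconstruct the local model. The passive rows assume generic or noisy global models. The factor hidden by $\tilde O$ is logarithmic and is given in Theorem 1.*

## 2 Preliminaries

### 2.1 Federated Least Squares

The targeted client holds labels $y\in\mathbb R^S$ and a design matrix $X=[P\ Z]$. The $p$ columns of $P$ are public, the $k\ge1$ columns of $Z$ are private, and $d=p+k$. Subscripts $p$ and $s$ denote the public and private coordinates of a vector. The client's loss is $\|X\theta-y\|^2/S$, and its minimizer $\theta^*$ is the optimal local model. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

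On receiving a model, the client runs $K$ full-batch gradient steps with learning rate $\eta$. As in Theorem 1 of Diana et al. (2024), we assume that $X$ has rank $d$ and that $\eta\le S/(2\lambda_{\max}(X^TX))$. We call such datasets *admissible* and consider no others.

Let $\alpha=2\eta/S$. One step maps $\theta$ to $N\theta+c$, where

$$N=I-\alpha X^TX=\begin{bmatrix}A&B\\B^T&C\end{bmatrix},\qquad c=\alpha X^Ty=\begin{bmatrix}c_p\\c_s\end{bmatrix}.$$

We have $0\preceq N\preceq(1-\mu)I$ with $\mu=\alpha\lambda_{\min}(X^TX)>0$. Setting $M=N^K$ and $g(N)=\sum_{j<K}N^j$, the client's reply is

$$U(\theta)=M\theta+g(N)c=\theta^*+M(\theta-\theta^*).\tag{1}$$

Let $E\in\mathbb R^{d\times k}$ consist of the last $k$ columns of the identity, and let $N_0=\operatorname{diag}(A,0)$. Let $\mathcal L$ be the space of symmetric matrices whose upper-left $p\times p$ block is zero. Thus $N\in N_0+\mathcal L$.

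Given one reply, it is enough to estimate $M$.

**Lemma 1.** *Let $\varepsilon\in[0,1]$, $\|\hat M-M\|\le\varepsilon\mu/2$ and $\|u-U(\theta^0)\|\le\gamma$. Then*

$$\hat\theta=\theta^0+(I-\hat M)^{-1}(u-\theta^0)\tag{2}$$

*satisfies $\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^0-\theta^*\|+2\gamma/\mu$.*

*Proof.* Since $I-M\succeq\mu I$, we have $\|(I-\hat M)^{-1}\|\le2/\mu$. By (1),
$$\hat\theta-\theta^*=(I-\hat M)^{-1}\big[(\hat M-M)(\theta^*-\theta^0)+u-U(\theta^0)\big].\qquad\square$$

### 2.2 Threat Model

A *message* is a pair $(\theta,U(\theta))$. The adversary knows $P$, $y$, $\eta$ and $K$, and hence $A$ and $c_p$. Arithmetic is exact unless stated otherwise.

**Passive Adversary.** This adversary observes messages with global models $\theta^0,\dots,\theta^n$, which need not come from consecutive rounds. Some diversity among these models is necessary, because a repeated model gives no new information.

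We call the models *$\tau$-smoothed* if $\theta^t=a^t+\tau\xi^t$, where $\tau>0$ and $\xi^t$ is a standard Gaussian vector independent of $(Z,\theta^0,\dots,\theta^{t-1},a^t)$. The vectors $a^t$ may depend arbitrarily on the past. This holds, for example, if one other participant in each round adds Gaussian noise to its update.

**Active Adversary.** This adversary chooses the models sent to the client, possibly adaptively and at random.

### 2.3 Reconstruction Attacks for FL

**Existing Attacks.** Driouich et al. (2022) and Diana et al. (2024) fit the whole affine map $U$ from $d+1$ messages. Quan and Montana (2026) determine how many probes identify hidden ridge statistics in federated unlearning, and their count is also linear in $d$. None of these reconstruction procedures uses known columns of the victim's design matrix. In centralized learning, Kasiviswanathan, Rudelson, and Smith (2013) use known columns to turn released regression models into linear constraints on a sensitive attribute.

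**Existing Lower Bounds.** The $\Omega(d)$ bound of Diana et al. (2024, Prop. 3) uses a zero initial model and a tridiagonal Hessian, so the global model gains only one nonzero coordinate per round. It concerns that particular trajectory and does not conflict with our results. Braverman et al. (2020) prove that randomized solvers need $\Omega(d)$ gradients of a quadratic. Dereziński, Epperly, and Meyer (2026) prove that all $d$ matrix-vector products are needed for nonsymmetric systems without access to the transpose.

**Consequences for AIA.** Each of our exact attacks recovers $(N,c)$, that is, both $X^TX$ and $X^Ty$. The adversary can then run the model-based AIA on $\theta^*$. He can also simulate all further replies, so additional full-batch messages from this client would reveal nothing new.

## 3 Two Messages for One Sensitive Attribute

We begin with $k=1$, the setting of Diana et al. (2024). Here $B$ is a vector $b=-\alpha P^TZ$ and $C$ is a scalar. Once the known terms are removed, the public part of a reply is $b$ passed through an unknown polynomial filter. Two replies can be separated by the cross-relation method of blind channel identification (Xu et al. 1995).

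**Proposition 1.** *Let $k=1$, and assume that $b,Ab,\dots,A^{2K-2}b$ are linearly independent. Let $\theta$ satisfy $\theta_s\ne0$. For every $\theta'$ outside a finite union of affine hyperplanes, the messages at $\theta$ and $\theta'$ determine $N$, $c$ and $\theta^*$. These are computed by solving a constant number of linear systems of size $O(d)$.*

*Proof.* Let $z_j$ be the private coordinate after $j$ local steps from $\theta$, so $z_0=\theta_s$. Unrolling the public coordinates gives

$$v:=U(\theta)_p-A^K\theta_p-\sum_{j<K}A^jc_p=q(A)b,\qquad q(x)=\sum_{j<K}z_jx^{K-1-j}.$$

Define $z'_j$, $v'$ and $q'$ from $\theta'$ in the same way. The adversary can compute $v$ and $v'$.

We first identify the exceptional $\theta'$. For $j\ge1$, the public part of $N^jE$ is $A^{j-1}b$ plus a combination of the $A^ib$ with $i<j-1$. Hence $E,NE,\dots,N^{K-1}E$ are linearly independent, and the affine map $\theta'\mapsto(z'_0,\dots,z'_{K-1})$ is onto. It follows that $q'$ vanishes at a given complex root of $q$ only on a proper affine subspace. Outside finitely many hyperplanes, $q$ and $q'$ are therefore coprime and $\theta'_s\neq\theta_s$.

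The adversary solves the linear system
$$u'(A)v=u(A)v'$$
for polynomials $u,u'$ of degree less than $K$, with the coefficient of $x^{K-1}$ in $u$ fixed to $\theta_s$. The pair $(q,q')$ is a solution. Any solution satisfies $(u'q-uq')(A)b=0$. This polynomial has degree at most $2K-2$, so the rank condition gives $u'q=uq'$. By coprimality, $q$ divides $u$. The leading coefficients then force $u=q$, and so $u'=q'$.

Since $q$ and $q'$ have no common root,
$$b=\big(q(A)^2+q'(A)^2\big)^{-1}\big(q(A)v+q'(A)v'\big).$$

Finally, $z_1$ and $z_1'$ are coefficients of $q$ and $q'$ when $K\ge2$, and are part of the replies when $K=1$. The equations
$$z_1=b^T\theta_p+C\theta_s+c_s,\qquad z'_1=b^T\theta'_p+C\theta'_s+c_s$$
give $C$ and $c_s$. Then $\theta^*=(I-N)^{-1}c$. $\square$

If $2K\le d\le S$, the rank condition holds for almost every $P$, simultaneously for all nonzero binary $Z$. Indeed, $\det[b,Ab,\dots,A^{p-1}b]$ is a polynomial in $P$. It is a nonzero multiple of a nonzero Vandermonde determinant when the columns of $P$ are orthogonal, have distinct norms, and are not orthogonal to $Z$.

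**Example.** Take the hard instance of Diana et al. (2024, Prop. 3), and let the last attribute be the sensitive one. There $K=1$ and $b\ne0$. Any two global models with distinct nonzero last coordinates reveal the local model. That instance is hard because this coordinate stays exactly zero for about $d$ rounds.

## 4 Reconstructing the Local Model with $k$ Private Attributes

We now allow any $k$ and $K$. We treat the passive adversary first, then the active one, and end with the lower bound.

### 4.1 Passive Approach

The matrix $M-N_0^K$ has rank at most $k(K+1)$. We show that it is also within $2^{-r}$ of a matrix of rank $k(r+1)$, uniformly in $K$, $d$ and the data. Algorithm 1 estimates it with a regularized Nyström formula.

> **Algorithm 1: Reconstruction by a passive adversary**
>
> **Input:** messages at $\theta^0,\dots,\theta^n$ and a parameter $\lambda\ge0$.
>
> 1. Set $V=[\theta^t-\theta^0]_{t=1}^n$ and $Y=[U(\theta^t)-U(\theta^0)]_{t=1}^n-N_0^KV$.
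> 2. Set $\Gamma=V^TY$ and $\hat T=(\Gamma^2+\lambda^2I)^\dagger\,\Gamma Y^T$.
> 3. Set $\hat M=N_0^K+Y\hat T$ and return (2) with $u=U(\theta^0)$.

**Theorem 1 (Informal statement).** *Consider any admissible dataset and $\tau$-smoothed global models. Algorithm 1 recovers $\theta^*$ almost surely from $k(K+1)+1$ messages. With*
$$O\!\left(k\log\frac{2kR}{\tau\varepsilon\delta\mu}\right)$$
*messages, it has error at most $\varepsilon\|\theta^0-\theta^*\|$ whenever the observed models lie within distance $R\ge\tau$ of $\theta^0$, except on an event of probability at most $\delta$.*

The full statement and proof are in Appendix A.1. Without a limit on computation, we can identify the threshold exactly (proof in Appendix A.2).

**Theorem 2.** *Let $S\ge d+1$, let $[P\ y]$ have full column rank, and let $\alpha\|P\|^2<1$. For every $K$ and Lebesgue-almost every $(Z,\theta^0,\dots,\theta^k)$ with $Z$ admissible:*

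*(a) every admissible $Z'$ that gives the same $k+1$ replies has the same $(N,c)$;*

*(b) some admissible $Z'$ gives the same first $k$ replies and has a different optimal local model.*

### 4.2 Active Approach

By perturbing one private coordinate at a time, an active adversary learns the last $k$ columns of $M$. He already knows the complementary block of $N$. These two sets of entries determine $N$ through a convex program. The same principle underlies covariance selection, where the two matrices are inverses of each other (Dempster 1972). Zwiernik (2023) develops it for other matrix functions, including powers.

Let $f(x)=x^K$ on $[0,1]$, extended by $f(x)=x$ for $x<0$ and $f(x)=1+K(x-1)$ for $x>1$. This function is strictly increasing and $K$-Lipschitz. Let $F$ be an antiderivative of $f$.

> **Algorithm 2: Reconstruction by an active adversary**
>
> **Input:** any model $\theta^0$ and any $h>0$.
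>
> 1. Send $\theta^0$, and send $\theta^j=\theta^0+he_{p+j}$ for $j=1,\dots,k$.
> 2. Form $[U(\theta^j)-U(\theta^0)]_{j=1}^k/h$ and replace its bottom $k\times k$ block by the symmetric part. Let $H\in\mathcal L$ have these as its last $k$ columns.
> 3. Let $\hat D$ minimize $\operatorname{tr}F(N_0+D)-\langle H,D\rangle$ over $D\in\mathcal L$ with $\|D\|_F\le\sqrt{2k}$.
> 4. Set $\hat N=N_0+\hat D$ and $\hat M=f(\hat N)$. Return (2), with $u$ the reply to $\theta^0$.

**Theorem 3.** *For every admissible dataset and every $K$, Algorithm 2 recovers $N$ and $\theta^*$ exactly from $k+1$ messages. If each reply is instead perturbed by a vector of norm at most $\gamma\le h\varepsilon^2\mu^2/(32kK)$, with $\varepsilon\in(0,1]$, then*
$$\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^0-\theta^*\|+2\gamma/\mu.$$

The proof is in Appendix A.3. The queries are nonadaptive, and with exact replies they can be arbitrarily close to an honest global model. Step 3 minimizes a smooth convex function over a Euclidean ball. Solving it to objective gap $\omega$ changes $\hat M$ by at most $\sqrt{2K\omega}$.

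### 4.3 A Matching Lower Bound

**Theorem 4.** *Let $S\ge d+1$, let $[P\ y]$ have full column rank, let $\alpha\|P\|^2\le1$, and let $K\ge1$.*

*(a) There is a distribution on admissible real matrices $Z$ under which every active adversary using at most $k$ messages outputs $\theta^*$ with probability zero.*

*(b) For every $\delta>0$, there is such a distribution under which every active adversary using at most $k-1$ messages achieves $\|\hat\theta-\theta^*\|\le\frac12\|\theta^*_s\|$ with probability at most $\delta$.*

The proof is in Appendix A.4. The hard distributions have no uniform bound on the condition number.

Theorems 3 and 4 together show that exact active reconstruction takes exactly $k+1$ messages in the worst case. Setting $k=d$ shows that the count $d+1$ of Diana et al. (2024) cannot be lowered by even one message when no attribute is public.

## 5 Discussion and Conclusions

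In full-batch federated least squares, the number of private attributes governs how many messages expose a client's sufficient statistics. Adding public features or local steps does not raise the exact threshold.

Our results have three limitations. First, the lower bounds concern real-valued attributes. Binary attributes give finitely many maps $U$, so one generic exact message already separates them by exhaustive search. For such attributes, our contribution is an efficient attack. Second, unlike the attack that uses $d+1$ messages, ours need the values of $\eta$ and $K$. Third, we prove tolerance to errors in the replies only for the active attack, and we do not treat mini-batches.

It remains open whether an eavesdropper can reach exactly $k+1$ messages in polynomial time for all $k$ and $K$.

## Appendix A: Theoretical Results

### A.1 Full Statement and Proof of Theorem 1

**Theorem 1.** *Fix an admissible dataset, and let the global models be $\tau$-smoothed.*

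*(a) If $n\ge k(K+1)$ and $\lambda=0$, then almost surely $\hat M=M$ and $\hat\theta=\theta^*$.*

*(b) Let $\varepsilon,\delta\in(0,1)$, $L\ge\tau$ and $\Lambda=10L^2/(\delta\tau^2)$. Let $r$ be an integer with $2^r\ge12\Lambda^2/(\varepsilon\mu)$. Set $n=2k(r+1)$ and $\lambda=2^{1-r}L^2$. Outside an event of probability at most $\delta$, the bound $\|V\|\le L$ implies $\|\hat\theta-\theta^*\|\le\varepsilon\|\theta^0-\theta^*\|$.*

The informal statement follows by taking $L=R\sqrt n$. To choose $r$, the adversary needs only lower bounds on $\mu$ and $\tau$.

The next lemma combines two known ideas. Rational functions preserve the low rank of an update (Bernstein and Van Loan 2000; see also Beckermann, Kressner, and Schweitzer 2018). Reciprocals of truncated series give geometrically convergent rational approximations (Cody, Meinardus, and Varga 1969; see Newman and Reddy 1976 for $x^K$). For Nyström approximation of indefinite matrices from random sketches, see Nakatsukasa and Park (2023).

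**Lemma 2.** *The matrix $\Delta=N^K-N_0^K$ has rank at most $k(K+1)$. For every integer $r\ge1$, there is a symmetric $\Delta_0$ of rank at most $k(r+1)$ with $\|\Delta-\Delta_0\|\le2^{-r}$.*

*Proof.* Let $1\le r\le K$, and define
$$q(x)=\sum_{j=0}^r\binom Kj(1-x)^jx^{r-j},\qquad\rho(x)=\frac{x^r}{q(x)},\qquad\Delta_0=\rho(N)-\rho(N_0).$$
The polynomial $q$ is positive on $[0,1]$, which contains the spectra of $N$ and $N_0$.

*Error.* For $x\in(0,1]$, put $u=(1-x)/x$ and $s(u)=\sum_{j\le r}\binom Kju^j$. Then $\rho(x)=1/s(u)$ and $x^K=(1+u)^{-K}$. For $r<i\le K$, the coefficient of $u^i$ in $(1+u)^Ks(u)$ is
$$\sum_{j\le r}\binom Kj\binom K{i-j}\ \ge\ \sum_{j\le r}\binom Kj\binom{K-j}{i-j}=\binom Ki\sum_{j\le r}\binom ij\ \ge\ 2^r\binom Ki.$$
Therefore $0\le(1+u)^K-s(u)\le2^{-r}(1+u)^Ks(u)$. Dividing gives $0\le\rho(x)-x^K\le2^{-r}$, which also holds at $x=0$. So $\Delta-\Delta_0$ is a difference of two matrices between $0$ and $2^{-r}I$, and its norm is at most $2^{-r}$.

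*Rank.* Write $x^rq(z)-q(x)z^r=(x-z)\sum_{i,j<r}\beta_{ij}x^iz^j$. Then
$$q(N)\,\Delta_0\,q(N_0)=\sum_{i,j<r}\beta_{ij}N^i(N-N_0)N_0^j.$$
The range of $N-N_0$ lies in that of $[E\ NE]$. Hence the range of the right-hand side lies in that of $[E\ NE\ \cdots\ N^rE]$, which has dimension at most $k(r+1)$.

For $r=K$ we have $q=1$ and $\Delta_0=\Delta$. This proves the first claim and covers $r>K$. $\square$

*Proof of Theorem 1.* By (1), $Y=\Delta V$ and $\Gamma=V^T\Delta V$. For any $T\in\mathbb R^{n\times d}$, expanding the products shows that

$$\Delta-Y\hat T=(\Delta-\Delta VT)^T(I-V\hat T)+T^T(Y^T-\Gamma\hat T).\tag{3}$$

(a) Let $Q$ be an orthonormal basis of the range of $\Delta$. Each column of $Q^TV$ has a density given the preceding ones, so $Q^TV$ has full row rank almost surely. Set $T=(Q^TV)^\dagger Q^T$. Then $\Delta VT=\Delta$, and hence $\Gamma T=Y^T$. It follows that $\Gamma\hat T=\Gamma\Gamma^\dagger Y^T=Y^T$. Both terms in (3) vanish, so $\hat M=M$.

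(b) Take $\Delta_0$ from Lemma 2, and let $Q$ now be an orthonormal basis of its range. Put $m=k(r+1)$ and $\sigma=L/\Lambda$.

We first bound the smallest singular value of $Q^TV$. Fix a unit vector $w$. Given the past, each coordinate of $V^TQw$ has density at most $1/(\sqrt{2\pi}\,\tau)$. Thus
$$\Pr\big(\|V^TQw\|\le2\sigma\big)\le(2\sigma/\tau)^{2m}.$$
The unit sphere has a $(1/\Lambda)$-net of size at most $(1+2\Lambda)^m\le(2.5\Lambda)^m$. If $\|V\|\le L$ and $\sigma_{\min}(Q^TV)<\sigma$, then some point of the net satisfies $\|V^TQw\|\le2\sigma$. This has probability at most
$$(10\Lambda\sigma^2/\tau^2)^m=\delta^m\le\delta.$$

Now assume $\|V\|\le L$ and $\sigma_{\min}(Q^TV)\ge\sigma$. Let $T=(Q^TV)^\dagger Q^T$, with $T=0$ if $\Delta_0=0$. Then $\|T\|\le1/\sigma$ and $\Delta_0VT=\Delta_0$. Consequently,
$$\|\Delta-\Delta VT\|\le2^{-r}(1+\Lambda)\le\zeta:=2^{1-r}\Lambda,\qquad\|\Gamma T-Y^T\|\le L\zeta.$$

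For a unit vector $x$, the vector $\hat Tx$ minimizes $\|\Gamma t-Y^Tx\|^2+\lambda^2\|t\|^2$. Since $\lambda=L\zeta\sigma$, the value at $t=Tx$ is at most $2L^2\zeta^2$. Therefore $\|\Gamma\hat T-Y^T\|\le\sqrt2L\zeta$ and $\|\hat T\|\le\sqrt2/\sigma$. By (3) and $\Lambda\ge10$,
$$\|M-\hat M\|\le\zeta(1+2\sqrt2\Lambda)\le3\Lambda\zeta=6\Lambda^22^{-r}\le\varepsilon\mu/2.$$
Lemma 1 completes the proof. $\square$

### A.2 Proof of Theorem 2

The map $Z\mapsto(N,c_s)$ is a submersion wherever $[P\ y\ Z]$ has full column rank, because $[P\ y\ Z]^T\dot Z$ can then be prescribed arbitrarily. This holds for almost every $Z$. So preimages of null sets are null, and at such a $Z$ all nearby values of $(N,c_s)$ are realized.

We may therefore work with $(N,c_s)\in(N_0+\mathcal L)\times\mathbb R^k$. Since $A\succ0$, the singular matrices form a null subset of $N_0+\mathcal L$, and we may assume $0\prec N\prec I$. The sets where (a) or (b) fails are semialgebraic, so Fubini's theorem applies to them.

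*A nonzero polynomial.* For $V\in\mathbb R^{d\times k}$ of rank $k$, define $\Psi_V(N)=N^KV$. It maps $N_0+\mathcal L$ into the space $\{GV:G=G^T\}$. Both have dimension
$$m=pk+\frac{k(k+1)}2=dk-\frac{k(k-1)}2.$$
The differential of $\Psi_V$ is $D\mapsto\Phi_N(D)V$, where $\Phi_N(D)=\sum_{i<K}N^iDN^{K-1-i}$. Let $J(N,V)$ be the Gram determinant of this linear map on $\mathcal L$, multiplied by $\det(V^Tg(N)E)$. It is a polynomial in $(N,V)$.

We claim that $J(N,E)\ne0$ whenever $N\succ0$. The second factor is positive. If $\Phi_N(D)E=0$, then the symmetric matrix $\Phi_N(D)$ is supported on its upper-left block, so it is orthogonal to $D\in\mathcal L$. But
$$\langle\Phi_N(D),D\rangle=\sum_{i<K}\big\|N^{i/2}DN^{(K-1-i)/2}\big\|_F^2,$$
which forces $D=0$. This proves the claim.

*Proof of (a).* Put $V=[\theta^j-\theta^0]_{j=1}^k$. For almost every $V$, the set $\mathcal B=\{N':J(N',V)=0\}$ is null. Fix such a $V$.

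The image $\Psi_V(\mathcal B)$ is null, because $\Psi_V$ is smooth and the two dimensions agree. Its preimage is also null, because $\Psi_V$ is a local diffeomorphism outside $\mathcal B$. Fix $N$ outside this preimage, and fix any $c_s$. Every $N'$ with $\Psi_V(N')=\Psi_V(N)$ then has $J(N',V)\neq0$. In particular, these matrices are isolated, so there are countably many.

Suppose that $(N',c'_s)$ gives the same replies as $(N,c_s)$, with $N'\ne N$ and $N'\succeq0$. Then $\Xi=N^K-N'^K$ is nonzero and satisfies $\Xi V=0$, so $N'$ belongs to this countable set. Equality of the replies at $\theta^0$ requires

$$\Xi\theta^0+g(N)c-g(N')\begin{bmatrix}c_p\\0\end{bmatrix}\in\operatorname{range}\big(g(N')E\big).\tag{4}$$

If (4) held for all $\theta^0$, we would have $\Xi=g(N')E\Omega$ for some matrix $\Omega$. By symmetry, $0=V^T\Xi=V^Tg(N')E\Omega$. Since $J(N',V)\ne0$, this gives $\Omega=0$, a contradiction.

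So for each $N'$, condition (4) confines $\theta^0$ to a proper affine subspace. Almost every $\theta^0$ avoids all of these subspaces, and then $N'=N$. Since $g(N)$ is invertible, also $c'_s=c_s$.

*Proof of (b).* Fix affinely independent $\theta^0,\dots,\theta^{k-1}$. As $M$ is symmetric, the $k$ replies lie in a fixed linear space of dimension
$$d+d(k-1)-\frac{(k-1)(k-2)}2=m+k-1.$$
The parameter $(N,c_s)$ has dimension $m+k$. At almost every parameter, the polynomial map from parameters to replies has locally constant rank. Its fiber there is locally a manifold of dimension at least one.

Suppose that $\theta^*$ were constant on this fiber near $(N,c_s)$. By (1), $\Psi_V$ would be constant on it too, where now $V=[\theta^j-\theta^*]_{j=0}^{k-1}$. For each parameter with $0\prec N\prec I$, the claim above gives $J(N,V)\ne0$ for almost all global models. In that case $N$ is locally constant on the fiber, and so is $c=(I-N)\theta^*$. This contradicts the dimension of the fiber. $\square$

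### A.3 Proof of Theorem 3

Let $G$ and $G'$ be symmetric, with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$. Since $u_i^T(f(G)-f(G'))u'_j=(f(\lambda_i)-f(\lambda'_j))\,u_i^Tu'_j$, we have

$$\langle f(G)-f(G'),G-G'\rangle=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)(\lambda_i-\lambda'_j)(u_i^Tu'_j)^2\ \ge\ \frac1K\|f(G)-f(G')\|_F^2.\tag{5}$$

The function $\phi(G)=\operatorname{tr}F(G)$ has gradient $f(G)$. By (5), it is convex with a $K$-Lipschitz gradient.

The matrix $N-N_0$ has rank at most $2k$ and spectral norm at most one, so it is feasible in step 3. Optimality of $\hat D$ gives $\langle\hat M-H,N-\hat N\rangle\ge0$.

Let $\Pi$ be the orthogonal projection onto $\mathcal L$. With exact replies, $H=\Pi M$. With perturbed replies, each of the $k$ difference quotients has error at most $2\gamma/h$, so $\|H-\Pi M\|_F\le2\sqrt{2k}\,\gamma/h$. Moreover, $\hat N-N\in\mathcal L$ and $\|\hat N-N\|_F\le2\sqrt{2k}$. By (5),

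$$\frac1K\|\hat M-M\|_F^2\le\langle\hat M-M,\hat N-N\rangle\le\langle H-\Pi M,\hat N-N\rangle\le\frac{8k\gamma}h.$$

If $\gamma=0$, then $\hat M=M$, and $\hat N=N$ because $f$ is injective. In general, the bound on $\gamma$ gives $\|\hat M-M\|\le\varepsilon\mu/2$. Lemma 1 proves the theorem. $\square$

For the remark on approximate solutions, we use the standard inequality for smooth convex functions,
$$\phi(G)-\phi(\hat N)-\langle\hat M,G-\hat N\rangle\ge\frac1{2K}\|f(G)-\hat M\|_F^2.$$
For feasible $G$, optimality of $\hat N$ shows that the left-hand side is at most the objective gap.

### A.4 Proof of Theorem 4

The proof uses the invariance of Wishart matrices under adaptive queries, introduced for query lower bounds by Braverman et al. (2020). We need fractional degrees of freedom, so we prove the required version. For $a>0$, let $\mathcal W_n(a)$ be the law on positive definite $n\times n$ matrices with density proportional to $(\det G)^{a-1}e^{-\operatorname{tr}G}$.

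**Lemma 3.** *Let $G\sim\mathcal W_n(a)$ and fix $b\ne0$. Suppose that a deterministic algorithm obtains the products of $G$ with $n-1$ adaptively chosen orthonormal vectors. Then, almost surely,*
$$G^{-1}b=x_\infty+w/\xi,$$
*where:*

1. *$\xi\sim\mathrm{Gamma}(a)$ is independent of the transcript;*
2. *$x_\infty$ and $w$ are functions of the transcript, $x_\infty$ lies in the span of the queries, and $w$ does not;*
3. *$\|x_\infty\|\le T_n\|b\|$, where the law of $T_n$ depends only on $(n,a)$ and is tight as $a\downarrow0$.*

*Proof.* For $n=1$, take $\xi=G$, $x_\infty=0$, $w=b$ and $T_1=0$.

For $n>1$, rotational invariance lets us assume that the first query is $e_1$. Write
$$G=\begin{bmatrix}s&v^T\\v&\Sigma+vv^T/s\end{bmatrix}.$$
This change of variables has Jacobian one, and the density factors as
$$s^{a-1}e^{-s-\|v\|^2/s}\cdot(\det\Sigma)^{a-1}e^{-\operatorname{tr}\Sigma}.$$
Thus $\Sigma\sim\mathcal W_{n-1}(a)$ is independent of $(s,v)$. Also, $s\sim\mathrm{Gamma}(a+\frac{n-1}2)$, and $v\sim\mathcal N(0,\frac s2I)$ given $s$. The first product reveals $(s,v)$, and the remaining ones amount to products with $\Sigma$.

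Split $b=(b_1,b_2)$ and put $b'=b_2-vb_1/s$, which is nonzero almost surely. Block elimination gives
$$G^{-1}b=\big((b_1-v^T\Sigma^{-1}b')/s,\ \Sigma^{-1}b'\big).$$
Conditionally on $(s,v)$, induction gives $\Sigma^{-1}b'=x'_\infty+w'/\xi$. Set
$$x_\infty=\Big(\frac{b_1-v^Tx'_\infty}s,\ x'_\infty\Big),\qquad w=\Big(-\frac{v^Tw'}s,\ w'\Big),\qquad T_n=\frac1s+\Big(1+\frac{\|v\|}s\Big)^2T_{n-1}.$$
All three properties follow. Tightness holds because the shape parameter of $s$ tends to $(n-1)/2>0$. $\square$

We record two consequences.

- Taking $b=e_n$ and the queries $e_1,\dots,e_{n-1}$ shows that $1/(G^{-1})_{nn}\sim\mathrm{Gamma}(a)$.
- For each query $u$, we have $(Gu)^T(x_\infty+w/\xi)=u^Tb$. Everything here except $\xi$ is fixed by the transcript, so $(Gu)^Tx_\infty=u^Tb$. Hence $x_\infty\ne0$ if some query is not orthogonal to $b$.

*Proof of Theorem 4.* We first embed a $k$-dimensional problem into the given public data. Let $y_\perp\ne0$ be the component of $y$ orthogonal to the range of $P$. Consider $W\in\mathbb R^{k\times k}$ and $x\in\mathbb R^k$ with

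$$0\prec W\preceq I,\qquad x^TWx\le\alpha\|y_\perp\|^2.\tag{6}$$

Put $C_0=I-(I-W)^{1/K}$, so that $0\prec C_0\preceq W$. The vector $\alpha^{-1/2}C_0^{1/2}x$ has norm at most $\|y_\perp\|$, and the orthogonal complement of the range of $P$ has dimension at least $k+1$. So there is $O\in\mathbb R^{S\times k}$, with orthonormal columns in that complement, such that $O^Ty_\perp=\alpha^{-1/2}C_0^{1/2}x$.

Set $Z=\alpha^{-1/2}OC_0^{1/2}$. This dataset is admissible, with $N=\operatorname{diag}(A,I-C_0)$ and $\theta^*_s=x$. The public part of each reply does not depend on $(W,x)$, and the private part is $\theta_s-W(\theta_s-x)$. A message is thus equivalent to one query to the oracle $z\mapsto W(z-x)$.

It suffices to prove both bounds for this oracle, under a law on pairs $(W,x)$ with $W\succ0$ that need not satisfy (6). Indeed, multiplying $W$ and $x$ by small known constants gives an equivalent problem in which (6) has probability at least $1/2$. Conditioning on (6) then at most doubles the success probability.

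By fixing the random seed, we may assume that the adversary is deterministic. We may also orthonormalize the matrix-vector queries and pad them to exactly $n-1$, since this only adds information.

(a) Let $n=k+1$ and
$$G=\begin{bmatrix}W&-b_0\\-b_0^T&*\end{bmatrix}\sim\mathcal W_n(1),\qquad x=W^{-1}b_0.$$
The oracle's answer at $z$ consists of the first $k$ coordinates of $G(z,1)$. So $k$ messages can be simulated with $n-1$ products.

The vector $G(x,1)$ is a positive multiple of $e_n$. Hence $(x,1)$ is proportional to $G^{-1}e_n=x_\infty+w/\xi$. The first query $(z,1)$ is not orthogonal to $e_n$, so $x_\infty\ne0$. By property 2, $x_\infty$ and $w$ are then linearly independent, and distinct values of $\xi$ give distinct values of $x$. Given the transcript, $x$ therefore has no atoms, and any estimate equals $x$ with probability zero.

(b) Let $n=k$, $W\sim\mathcal W_n(a)$ with $a\le1$, and $x=W^{-1}e_n$. The oracle's answer is $Wz-e_n$, so $k-1$ messages can be simulated with $n-1$ products. Write $x=x_\infty+w/\xi$ as in Lemma 3.

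As $a\downarrow0$, the quantity $\|x\|\ge(W^{-1})_{nn}$ tends to infinity in probability, while $T_n$ is tight. So $\|x_\infty\|\le\|x\|/10$ with probability $1-o(1)$, uniformly over adversaries. On this event, $\|w\|/\xi$ lies between $0.9\|x\|$ and $1.1\|x\|$.

If the estimate $\hat x=\hat\theta_s$ also satisfies $\|\hat x-x\|\le\|x\|/2$, then
$$\frac5{11}\le\frac{\xi\,\|\hat x\|}{\|w\|}\le\frac53.$$
This confines $\log\xi$ to an interval of length less than $\log4$ that is determined by the transcript. The variable $\log\xi$ is independent of the transcript. Its density is at most $\sup_{t>0}t^ae^{-t}/\Gamma(a)\le1/\Gamma(a)$, where $\Gamma(\cdot)$ is the gamma function.

The success probability is thus at most $o(1)+(\log4)/\Gamma(a)$, which tends to zero as $a\downarrow0$. Choosing $a$ so that this is at most $\delta/2$ completes the proof. $\square$
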